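# Exact asymptotics of the regularized ADMM for nonconvex semialgebraic problems without boundedness of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized alternating direction method of multipliers (RADMM) for minimizing $f(x)+g(Ax)$, where $f$ is proper and lower semicontinuous, $\nabla g$ is $L$-Lipschitz, both functions are semialgebraic, and the objective is bounded below. The regularization matrix satisfies $G\succeq0$ and $G+A^\top A\succ0$, and the penalty parameter exceeds $2L$ (or $L$, if $g$ is convex). We assume neither bounded iterates nor full column rank of $A$. We prove that every primal–dual sequence $\{z^k\}$ behaves in exactly one of three ways. It converges linearly to a critical point; or it converges to a critical point $z^*$ with $z^k=z^*+k^p(\xi+o(1))$ and $p<0$; or it escapes to infinity with $z^k=k^p(\xi+o(1))$ and $0<p<1/2$. Here $\xi\ne0$, and $p$ belongs to a finite set of rational numbers that does not depend on the starting point. In the last two cases the iterates therefore have a limiting direction, and we also determine the leading term of the objective gap.

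**Keywords:** Nonconvex optimization; Alternating direction method of multipliers; Semialgebraic functions; Exact convergence rates; Gradient conjecture

## 1 Introduction

We consider the problem

$$\min\ F(x):=f(x)+g(Ax),\tag{1}$$

where $A\in\mathbb R^{m\times n}$, the function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient. Neither function needs to be convex. Introducing $y=Ax$ gives

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax-y=0,\tag{2}$$

whose augmented Lagrangian with penalty parameter $\beta>0$ is

$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2.\tag{3}$$

The alternating direction method of multipliers (ADMM) [1] minimizes (3) in $x$ and $y$ in turn and then updates $\lambda$. Jian, Zhang and Chao [2] studied its regularized version (RADMM)

$$\begin{cases}
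x^{k+1}\in\arg\min_x\{\mathcal L(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\
y^{k+1}\in\arg\min_y\mathcal L(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-y^{k+1}),
\end{cases}\tag{4}$$

where $G\succeq0$ and $\|x\|_G^2=x^\top Gx$. Their main result [2, Theorem 3.2] states that $z^k=(x^k,y^k,\lambda^k)$ converges with finite length to a critical point. It assumes that $\beta>2L$, that $A^\top A\succ0$, that $\{z^k\}$ is bounded, and that $\mathcal L$ has the Kurdyka–Łojasiewicz (KL) property.

Several related results are known. Li and Pong [3] proved convergence for semialgebraic data when the iterates have a cluster point. Themelis and Patrinos [4] obtained tight penalty bounds for the unregularized method and convergence of the iterates for level-bounded semialgebraic problems. Boţ and Nguyen [5] and Yashtini [6] derived rates from a KL exponent, in the manner of Attouch and Bolte [7]. Recently, Lin et al. [8] obtained such rates for level-bounded problems with two nonsmooth blocks. All of these rates are upper bounds. They do not determine the actual speed or direction of a given sequence, and they do not apply to sequences that tend to infinity. Such sequences occur already in rank-one matrix completion (Example 4.2).

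More is known about gradient flows of smooth functions. Kurdyka, Mostowski and Parusiński [9] proved Thom's conjecture that a convergent analytic gradient trajectory has a limiting secant direction. Choi and Hung [10] obtained directions and exact rates for nonlinear evolution equations. Grandjean [11] and Do, Jentzen and Kuckuck [12] treated trajectories that tend to infinity. These results concern continuous time and differentiable potentials. In contrast, (4) is a discrete primal–dual method, and $f$ may be discontinuous.

In this paper we determine the asymptotic behavior of (4) for semialgebraic $f$ and $g$, and more generally for functions definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$. We assume that $G+A^\top A\succ0$ and that $\beta>\max\{L,2\ell\}$, where $\ell\in[0,L]$ is a weak convexity modulus of $g$. We also assume that $\mathcal L(z^k)$ is bounded below, which is automatic if $F$ is bounded below or $\{z^k\}$ is bounded. Theorem 3.1 shows that either $\{z^k\}$ converges linearly, or

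$$z^k=z^*+k^p(\xi+o(1)),\ \ p<0,\qquad\text{or}\qquad z^k=k^p(\xi+o(1)),\ \ 0<p<\tfrac12,$$

with $\xi\neq0$. Theorem 3.2 shows that only finitely many exponents occur. To our knowledge, neither exact rates of this kind nor limiting directions were known for nonconvex ADMM, even for bounded sequences and $G=0$. The penalty range is that of [4]. Definability is a stronger hypothesis than the KL property, and Example 4.3 shows that the KL property alone does not give the classification.

The main new tool is Lemma 3.1, which compares an iterate with an arbitrary competitor. We choose the competitor to be an approximate dilation of the preceding iterate. This produces a Lyapunov function for the rescaled sequence, built from $\mathcal L$ and an indefinite quadratic form. The use of an energy in self-similar variables goes back to Giga and Kohn [13]. The use of a Łojasiewicz inequality for a rescaled function, and of characteristic exponents, comes from [9].

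Section 2 collects the preliminary results. Section 3 contains the convergence analysis. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We write $a\sim b$ if $a/b\to1$. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. A sequence $\{z^k\}$ has *finite length* if $\sum_k\|z^{k+1}-z^k\|<\infty$.

**Definition 2.1** ([14]) Let $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be finite at $z$. The Fréchet subdifferential $\hat\partial h(z)$ consists of all $v$ such that
$$h(z')\ge h(z)+\langle v,z'-z\rangle+o(\|z'-z\|).$$
The limiting subdifferential $\partial h(z)$ consists of all limits of vectors $v^j\in\hat\partial h(z^j)$ with $z^j\to z$ and $h(z^j)\to h(z)$. The point $z$ is *critical* if $0\in\partial h(z)$.

Suppose that a curve $\gamma$ and the function $h\circ\gamma$ are differentiable at $s$. Applying the defining inequality on both sides of $s$ gives

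$$(h\circ\gamma)'(s)=\langle v,\gamma'(s)\rangle\quad\text{for all }v\in\hat\partial h(\gamma(s)).\tag{5}$$

**Definition 2.2** ([15, 16]) A set or function is called *definable* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the o-minimal structure generated over the real field by the restricted analytic functions and the powers $t\mapsto t^\alpha$, $\alpha\in\mathbb R$.

Semialgebraic sets and functions are definable. So is every set or function described by a first-order formula in definable data. This includes infima, pointwise limits and graphs of subdifferentials.

**Proposition 2.1** ([15, 16])

(i) *Every definable set is a finite union of cells of a cylindrical decomposition. In the last coordinate, these cells are graphs of continuous definable functions or bands bounded by such graphs.*

(ii) *The domain of a definable function of one variable splits into finitely many points and open intervals, such that the function is $C^1$ and monotone on each interval. In a definable family, the number of pieces is uniformly bounded.*

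(iii) *Every definable family of nonempty sets has a definable selection.*

(iv) *If $\phi(\pi,r)$ is definable and real-valued for $r>0$, there is a finite set $\Lambda\subset\mathbb R$ with the following property. For each parameter $\pi$, as $r\to\infty$, either $\phi(\pi,r)$ is eventually zero or $\phi(\pi,r)\sim br^\alpha$ with $b\ne0$ and $\alpha\in\Lambda$. The same holds as $r\downarrow0$.*

*These statements also hold within the semialgebraic class, where one can take $\Lambda\subset\mathbb Q$.*

If $\omega$ is a bounded definable curve, then

$$t\,\omega'(t)\to0\quad\text{as }t\to\infty\ \ (\text{respectively, as }t\downarrow0).\tag{6}$$

Indeed, each coordinate of $t\omega'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $\omega$ unbounded.

The first lemma is a form of the estimate behind [4, Theorem 4.1].

**Lemma 2.1** *Let $\nabla g$ be $L$-Lipschitz with $L>0$, let $g+\frac\ell2\|\cdot\|^2$ be convex with $0\le\ell\le L$, and let $\beta>\max\{L,2\ell\}$. Put*
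$$\delta=\frac1{2\beta}\min\{(\beta-2\ell)(\beta+\ell),\ (\beta-L)(\beta+2L)\}>0.$$
*Then, for all $y$ and $s$,*
$$g(y+s)-g(y)-\langle\nabla g(y),s\rangle+\frac\beta2\|s\|^2-\frac1\beta\|\nabla g(y+s)-\nabla g(y)\|^2\ge\delta\|s\|^2.$$

*Proof* Let $h=g+\frac\ell2\|\cdot\|^2$ and $b=\nabla h(y+s)-\nabla h(y)$. The function $h$ is convex with an $(L+\ell)$-Lipschitz gradient. By [17, Theorem 2.1.5],
$$h(y+s)-h(y)-\langle\nabla h(y),s\rangle\ge\frac{\|b\|^2}{2(L+\ell)},\qquad\langle b,s\rangle\ge\frac{\|b\|^2}{L+\ell}.$$
Since $\nabla g(y+s)-\nabla g(y)=b-\ell s$, the left side of the assertion is at least
$$\Big(\frac{\beta-\ell}2-\frac{\ell^2}\beta\Big)\|s\|^2+\Big(\frac12-\frac{L-\ell}\beta\Big)\frac{\|b\|^2}{L+\ell}.$$
This expression is affine in $\|b\|^2\in[0,(L+\ell)^2\|s\|^2]$. Its values at the endpoints give the two terms in the definition of $\delta$. □

The next lemma says that a definable family of sets moves slowly when the parameter is large. It is in the spirit of the results on tame sweeping processes in [18].

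**Lemma 2.2** *Let $\{X_t\}_{t\ge1}$ be a definable family of subsets of a Euclidean space. There is $\kappa\in(0,\frac13]$ such that the following holds for all large $t$. If $\omega\in X_t$, $\|\omega\|\le t^\kappa$ and $|h|\le1$, then some $\tilde\omega\in X_{t+h}$ satisfies*
$$\|\tilde\omega-\omega\|\le|h|\,t^{-1-\kappa}.$$

*Proof* For $R\ge1$, call $t\ge2$ *$R$-bad* if there are $\omega\in X_t$ and $h\in[-1,1]$ such that $\|\omega\|\le R$ and no point of $X_{t+h}$ lies within distance $|h|/(Rt)$ of $\omega$.

Suppose that the set of $R$-bad numbers is unbounded. Then it contains a half-line, on which we select witnesses $\omega(t)$ and $h(t)$ definably. For large $t$ we have $\omega(t+h(t))\in X_{t+h(t)}$, and (6) gives
$$\|\omega(t+h(t))-\omega(t)\|\le|h(t)|\,o(1/t).$$
This is a contradiction.

Hence the supremum $T(R)$ of the $R$-bad numbers is finite; we set $T(R)=2$ if there are none. The function $T$ is definable, so Proposition 2.1(iv) gives $\kappa\in(0,\frac13]$ with $T(R)<R^{1/\kappa}$ for large $R$. Now take $R=t^\kappa$. □

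We also need Łojasiewicz inequalities for a family of functions. Part (i) below follows the length argument of D'Acunto and Kurdyka [19].

**Lemma 2.3** *Let $\{h_t\}_{t\ge1}$ be a definable family of functions $\mathbb R^N\to\mathbb R\cup\{+\infty\}$, and put*
$$\mu_t(R,s)=\inf\{\|v\|:\ \|\zeta\|\le R,\ h_t(\zeta)=s,\ v\in\hat\partial h_t(\zeta)\}\in[0,\infty].$$

(i) *There is $C$ such that $\int_{\mathbb R}ds/\mu_t(R,s)\le CR$ for all $t\ge1$ and $R>0$.*

(ii) *For $a\in\mathbb R$ and $R>0$, there are $\theta\in[\frac12,1)$ and $\eta,\nu_0\in(0,1)$ such that*
$$\mu_t(R,s)\ge|s-a|^\theta\quad\text{if }t^{-\nu_0}\le|s-a|\le\eta.$$

(iii) *For $b>0$, there are $c,\eta,\nu_0\in(0,1)$ such that*
$$\mu_t\big(b\sqrt{|s|},s\big)\ge c\sqrt{|s|}\quad\text{if }t^{-\nu_0}\le|s|\le\eta\ \text{ or }\ \eta^{-1}\le|s|\le t^{\nu_0}.$$

*Proof* (i) Let $\varepsilon>0$. Wherever $\mu_t(R,s)$ is finite, select an admissible pair $(\zeta,v)$ with $\|v\|\le\mu_t(R,s)+\varepsilon$, definably in $(t,R,\varepsilon,s)$. Apart from finitely many points, the domain in $s$ consists of at most $n_0$ intervals on which every coordinate of $\zeta$ is $C^1$ and monotone. The number $n_0$ does not depend on $(t,R,\varepsilon)$. On these intervals, (5) gives $\langle v,\partial_s\zeta\rangle=1$. Therefore
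$$\int\frac{ds}{\mu_t(R,s)+\varepsilon}\le\int\|\partial_s\zeta\|\,ds\le2n_0NR.$$
Let $\varepsilon\downarrow0$.

(ii) By Proposition 2.1(ii), the pointwise limit $\mu_\infty=\lim_{t\to\infty}\mu_t$ exists in $[0,\infty]$. It is definable, and by Fatou's lemma it satisfies the bound in (i). Hence, as $s\downarrow0$, each of the functions $1/\mu_\infty(R,a\pm s)$ is eventually zero or is asymptotic to a multiple of $s^{-\alpha}$ with $\alpha<1$. Thus there is $\theta\in[\frac12,1)$ such that $\mu_\infty(R,a\pm s)>s^\theta$ for small $s>0$.

For each such $s$, the inequalities $\mu_t(R,a\pm s)\ge s^\theta$ hold for all $t$ beyond a finite threshold. The least such threshold $T(s)\geq 1$ is definable. Hence there is $\nu_0\in(0,1)$ with $T(s)<s^{-1/\nu_0}$ for small $s$, which proves (ii).

(iii) Fix a sign and put $\psi(s)=1/\mu_\infty(b\sqrt s,\pm s)$ for $s>0$. Since $\mu_\infty$ is nonincreasing in $R$, the bound in (i) gives $\int_0^{2s}\psi\le Cb\sqrt{2s}$. The function $\psi$ is monotone near $0$ and near $\infty$. So, for small and for large $s$,
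$$\frac s2\,\psi(s)\le\int_{s/2}^{2s}\psi\le Cb\sqrt{2s}.$$
Thus $\mu_\infty(b\sqrt s,\pm s)>c\sqrt s$ in both ranges. As in (ii), the corresponding threshold for $t$ is definable. For a suitable $\nu_0$, it is less than $s^{-1/\nu_0}$ for small $s$ and less than $s^{1/\nu_0}$ for large $s$. □

## 3 Convergence analysis

Let $\{z^k\}$ be any sequence generated by (4), and put $\Delta^k=z^k-z^{k-1}$. We write the blocks of a vector $\zeta\in\mathbb R^{n+2m}$ as $(\zeta_x,\zeta_y,\zeta_\lambda)$ and set $u(\zeta)=A\zeta_x-\zeta_y$. Define

$$K=\begin{pmatrix}G&\beta A^\top&A^\top\\0&0&-I\\0&0&-\beta^{-1}I\end{pmatrix},\qquad
S=\begin{pmatrix}G&\beta A^\top&A^\top\\\beta A&-\beta I&-I\\A&-I&-\beta^{-1}I\end{pmatrix}.$$

The matrix $S$ is symmetric, and direct calculation gives

$$\begin{aligned}
(S-K)\zeta&=(0,\beta u(\zeta),u(\zeta)),\\
q(\zeta):=\langle S\zeta,\zeta\rangle&=\|\zeta_x\|_G^2+\beta\|A\zeta_x\|^2-\tfrac1\beta\|\zeta_\lambda-\beta u(\zeta)\|^2.
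\end{aligned}\tag{7}$$

As in [2, Lemma 3.3], the optimality conditions of (4) yield, for $k\ge1$,

$$\lambda^k=-\nabla g(y^k),\qquad\beta u(z^k)=-\Delta^k_\lambda,\qquad-K\Delta^k\in\hat\partial\mathcal L(z^k).\tag{8}$$

In particular, for $k\ge1$ the point $z^k$ belongs to
$$\mathcal N=\{(x,y,\lambda):f(x)<\infty,\ \lambda=-\nabla g(y)\}.$$

The following hypotheses are in force unless stated otherwise.

**Assumption 3.1**

(i) $f$ is proper and lower semicontinuous.

(ii) $\nabla g$ is $L$-Lipschitz with $L>0$, and $g+\frac\ell2\|\cdot\|^2$ is convex with $0\le\ell\le L$. (The choice $\ell=L$ is always possible.)

(iii) $\beta>\max\{L,2\ell\}$.

(iv) $G$ is symmetric, $G\succeq0$ and $G+A^\top A\succ0$.

(v) $\mathcal L_\infty:=\inf_{k\ge1}\mathcal L(z^k)>-\infty$.

(vi) $f$ and $g$ are definable, for example semialgebraic.

Lemma 3.6 below gives sufficient conditions for (v).

The form $q$ is indefinite, but it satisfies

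$$q(\zeta)\ge c_1\|\zeta\|^2-C\|u(\zeta)\|^2\quad\text{whenever }\|\zeta_\lambda\|\le L\|\zeta_y\|,\tag{9}$$

where $c_1>0$ depends only on $A,G,\beta,L$. Indeed, such vectors satisfy
$$\|\zeta_\lambda-\beta u(\zeta)\|\le L\|A\zeta_x\|+(L+\beta)\|u(\zeta)\|,\qquad\|\zeta\|\le C(\|\zeta_x\|+\|u(\zeta)\|).$$
So (9) follows from (7), Young's inequality, $\beta>L$ and $G+A^\top A\succ0$.

With $\delta$ from Lemma 2.1, define a seminorm by
$$|\zeta|_*^2=\delta\|\zeta_y\|^2+\tfrac12\|\zeta_x\|_G^2.$$
The usual descent estimate is the case $\tilde z=z^k$ of the next lemma.

**Lemma 3.1** *For every $k\ge0$ and every $\tilde z\in\mathcal N$,*

$$\mathcal L(z^{k+1})+\langle K(\tilde z-z^k),\,z^{k+1}-\tilde z\rangle+|z^{k+1}-\tilde z|_*^2\le\mathcal L(\tilde z).\tag{10}$$

*Proof* Write $\tilde z=(\tilde x,\tilde y,\tilde\lambda)$, $d=\tilde z-z^k$ and $w=z^{k+1}-\tilde z$. As functions of $x$,
$$\mathcal L(x,y^k,\lambda^k)=\mathcal L(x,\tilde y,\tilde\lambda)+\langle d_\lambda+\beta d_y,Ax\rangle+\text{const}.$$
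Comparing $x^{k+1}$ with $\tilde x$ in the first subproblem of (4) therefore gives

$$\mathcal L(x^{k+1},\tilde y,\tilde\lambda)+\langle Gd_x+A^\top(d_\lambda+\beta d_y),w_x\rangle+\tfrac12\|w_x\|_G^2\le\mathcal L(\tilde z).\tag{11}$$

Next, $Ax^{k+1}-\tilde y=u(z^{k+1})+w_y$ and $\beta u(z^{k+1})=-(w_\lambda+d_\lambda)$. Substituting these into (3), we obtain
$$\begin{aligned}
\mathcal L(z^{k+1})-\mathcal L(x^{k+1},\tilde y,\tilde\lambda)
={}&\Big[g(y^{k+1})-g(\tilde y)+\langle\lambda^{k+1},w_y\rangle-\tfrac\beta2\|w_y\|^2+\tfrac1\beta\|w_\lambda\|^2\Big]\\
&+\langle d_\lambda,\,w_y+\beta^{-1}w_\lambda\rangle.
\end{aligned}$$
By Lemma 2.1 with $y=y^{k+1}$ and $s=-w_y$, the bracket is at most $-\delta\|w_y\|^2$. Combining this with (11) gives (10). □

Define
$$e_k=\mathcal L(z^k)-\mathcal L_\infty,\qquad V_k=e_k+\tfrac12|\Delta^k|_*^2,\qquad D_k=V_{k-1}-V_k,$$
and define the *exponent* of the sequence by

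$$p=\inf\{\alpha\in\mathbb R:\ e_k=O(k^{2\alpha-1})\}.\tag{12}$$

**Lemma 3.2** *The following statements hold even without Assumption 3.1(vi).*

(i) *We have $e_k\downarrow0$, so $p\in[-\infty,\frac12]$. For $k\ge3$,*

$$e_k\le V_k\le e_{k-1},\qquad\|\Delta^k\|^2\le CD_k,\qquad V_{k-1}-e_k\le2D_k.\tag{13}$$

(ii) *Every cluster point $z^*$ of $\{z^k\}$ is a critical point of $\mathcal L$, with $z^*\in\mathcal N$, $u(z^*)=0$ and $\mathcal L(z^*)=\mathcal L_\infty$.*

(iii) *If $p<0$, then $R_k:=\sum_{j>k}\|\Delta^j\|=O(k^\alpha)$ for every $\alpha>p$; in particular, $\{z^k\}$ converges. If $p\ge0$, then $\|z^k\|=O(k^\alpha)$ for every $\alpha>p$.*

*Proof* (i) Taking the preceding iterate as competitor in Lemma 3.1 gives $e_k+|\Delta^k|_*^2\le e_{k-1}$ for $k\ge2$. Hence
$$D_k\ge\tfrac12\big(|\Delta^k|_*^2+|\Delta^{k-1}|_*^2\big).$$
By (8), for $k\ge2$,
$$\|\Delta^k_\lambda\|\le L\|\Delta^k_y\|,\qquad A\Delta^k_x=\Delta^k_y-\beta^{-1}(\Delta^k_\lambda-\Delta^{k-1}_\lambda).$$
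Since $G+A^\top A\succ0$, it follows that $\|\Delta^k\|\le C(|\Delta^k|_*+|\Delta^{k-1}|_*)$ for $k\ge3$. Finally, $V_{k-1}-e_k=D_k+\frac12|\Delta^k|_*^2\le2D_k$.

(ii) By (i), $\Delta^k\to0$. Lower semicontinuity gives $\mathcal L(z^*)\le\mathcal L_\infty$. Together with (8), this shows that $z^*\in\mathcal N$ and $u(z^*)=0$. Taking $\tilde z=z^*$ in (10) and passing to the limit along a subsequence gives $\mathcal L_\infty\le\mathcal L(z^*)$. The inclusion in (8) then gives $0\in\partial\mathcal L(z^*)$.

(iii) For $\alpha>p$, (13) and the Cauchy–Schwarz inequality give
$$\sum_{k<j\le2k}\|\Delta^j\|\le C\sqrt{kV_k}=O(k^\alpha).$$
Sum over dyadic blocks, with $\alpha<0$ in the first case and $\alpha>0$ in the second. □

We first show that convergence faster than every power of $k$ is linear. The KL exponent of $\mathcal L$ at the limit need not be $1/2$ here.

**Lemma 3.3** *If $p=-\infty$, then $R_k=O(\varrho^k)$ for some $\varrho\in(0,1)$.*

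*Proof* If $V_k=0$ for some $k\geq 2$, the sequence is eventually constant. So assume that $V_k>0$ for all such $k$, and let $z^*=\lim z^k$. For every integer $J\ge1$,
$$R_k\le C\sqrt{JV_k}+R_{k+J}\le C\sqrt{JV_k}+R_J.$$
The tail $R_J$ decays faster than every power of $J$. Choosing $J=\lceil V_k^{-2\varepsilon}\rceil$ gives $R_k=O(V_k^{1/2-\varepsilon})$ for every $\varepsilon>0$.

Apply Lemma 2.3(ii), with $a=0$ and $R=1$, to the family
$$h_t(\zeta)=t^2\big(\mathcal L(z^*+\zeta/t)-\mathcal L_\infty\big).$$
Let $\theta,\eta,\nu_0$ be the resulting constants, and put $\rho_k=\max\{R_k,\sqrt{V_k/\eta}\}$. Then $\rho_k\downarrow0$, and $\rho_k^{2+\nu_0}\le V_k/2$ for large $k$. We claim that, for large $k$,

$$D_{k+1}\ge c\,\rho_k^{2-4\theta}V_k^{2\theta}.\tag{14}$$

If $e_{k+1}<V_k/2$, then $D_{k+1}\ge V_k/4$ by (13), and (14) follows from $V_k\le\rho_k^2$. Otherwise, take $t=1/\rho_k$ and $\zeta=t(z^{k+1}-z^*)$. Then $\|\zeta\|\le1$ and $h_t(\zeta)=e_{k+1}/\rho_k^2\in[t^{-\nu_0},\eta]$. Since $-tK\Delta^{k+1}\in\hat\partial h_t(\zeta)$, we get
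$$\|K\Delta^{k+1}\|\ge\rho_k\,(e_{k+1}/\rho_k^2)^\theta.$$
By (13), this again gives (14).

From (13), (14) and the concavity of $s\mapsto s^{1-\theta}$,
$$\|\Delta^{k+1}\|\le C\frac{D_{k+1}}{\sqrt{D_{k+1}}}\le C\rho_k^{2\theta-1}\big(V_k^{1-\theta}-V_{k+1}^{1-\theta}\big).$$
Since $\rho_k$ is nonincreasing, summation gives $R_k\le C\rho_k^{2\theta-1}V_k^{1-\theta}$. Whichever term attains the maximum in the definition of $\rho_k$, we conclude that $\rho_k^2\le CV_k$. Now (14) yields $D_{k+1}\ge cV_k$. Hence $V_k$ decays geometrically, and so does $R_k\le C\sqrt{V_k}$. □

In the next two lemmas, $p$ is finite. Put
$$\bar z=\lim_k z^k\ \text{ if }p<0,\qquad\bar z=(0,0,-\nabla g(0))\ \text{ if }p\ge0.$$
Introduce the definable families
$$\mathcal W_t(\zeta)=t^{1-2p}\big(\mathcal L(\bar z+t^p\zeta)-\mathcal L_\infty\big),\qquad\mathcal E_t(\zeta)=\mathcal W_t(\zeta)+\frac p2\,q(\zeta),$$
and the rescaled quantities
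$$\zeta^k=k^{-p}(z^k-\bar z),\quad\sigma^k=\zeta^k-\zeta^{k-1},\quad W_k=\mathcal W_k(\zeta^k)=k^{1-2p}e_k,\quad E_k=\mathcal E_k(\zeta^k).$$
By (8),
$$v^k:=pS\zeta^k-k^{1-p}K\Delta^k\in\hat\partial\mathcal E_k(\zeta^k).$$
In both cases $u(\bar z)=0$ and $\bar z_\lambda=-\nabla g(\bar z_y)$. Hence (8), (12) and Lemma 3.2 give, for every $\varepsilon>0$,

$$\|\zeta^k_\lambda\|\le L\|\zeta^k_y\|,\qquad\|\zeta^k\|+W_k+|E_k|=O(k^\varepsilon),\qquad\|u(\zeta^k)\|=O(k^{\varepsilon-1/2}).\tag{15}$$

Let $\kappa$ be the constant of Lemma 2.2 for the sets
$$X_t=\{(\zeta,\mathcal W_t(\zeta)):\ \bar z+t^p\zeta\in\mathcal N\}.$$
By (15), that lemma applies to $(\zeta^k,W_k)\in X_k$ for all large $k$. Finally, put
$$P_k=\|v^k\|^2+k^{-\kappa/2}.$$

**Lemma 3.4** *Let $0<\nu<\kappa/2$, and define*
$$H_k=E_k+\frac k4|\sigma^k|_*^2+k^{-\nu},\qquad B_k=H_{k-1}-H_k.$$
*Then, for all large $k$,*

$$P_k+k^2\|\sigma^k\|^2+k^{-\nu}\le CkB_k,\qquad0\le H_{k-1}-E_k\le CB_k+k^{-\nu}.\tag{16}$$

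*Proof* Put $t=k+1$ and $\tau_k=1-(k/(k+1))^p=p/k+O(k^{-2})$. Lemma 2.2 with $h=1$ gives $\tilde\zeta$ such that $\tilde z:=\bar z+t^p\tilde\zeta\in\mathcal N$ and

$$\|\tilde\zeta-\zeta^k\|\le k^{-1-\kappa},\qquad|\mathcal W_t(\tilde\zeta)-W_k|\le k^{-1-\kappa}.\tag{17}$$

By (15) and (17), $\mathcal E_t(\tilde\zeta)\le E_k+Ck^{-1-\kappa/2}$ and
$$t^{1-p}(\tilde z-z^k)=t(\tilde\zeta-\zeta^k)+t\tau_k\zeta^k=p\zeta^k+O(k^{-\kappa}).$$
Since $\kappa\le\frac13$, (7) and (15) give $(S-K)\zeta^k=O(k^{-\kappa})$. Therefore
$$t^{1-p}K(\tilde z-z^k)=pS\tilde\zeta+O(k^{-\kappa}).$$

Let $w=\zeta^{k+1}-\tilde\zeta$, so that $z^{k+1}-\tilde z=t^pw$. Multiplying (10) by $t^{1-2p}$ gives
$$W_{k+1}+p\langle S\tilde\zeta,w\rangle+t|w|_*^2\le\mathcal W_t(\tilde\zeta)+Ck^{-\kappa}\|w\|.$$
By the symmetry of $S$, we have $2\langle S\tilde\zeta,w\rangle=q(\zeta^{k+1})-q(\tilde\zeta)-q(w)$. Hence
$$E_{k+1}+t|w|_*^2\le E_k+C\big(\|w\|^2+k^{-\kappa}\|w\|+k^{-1-\kappa/2}\big).$$
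Now use $\|w-\sigma^{k+1}\|\le k^{-1-\kappa}$ and $2k^{-\kappa}\|w\|\le k^{1-\kappa}\|w\|^2+k^{-1-\kappa}$. This yields

$$E_{k+1}+\frac k2|\sigma^{k+1}|_*^2\le E_k+Ck^{1-\kappa}\|\sigma^{k+1}\|^2+Ck^{-1-\kappa/2}.\tag{18}$$

Next we bound the norm of $\sigma^{k+1}$ by seminorms. Both $z^{k+1}$ and $\tilde z$ lie in $\mathcal N$, so $\|w_\lambda\|\le L\|w_y\|$. Thus, for all large $k$,
$$\|\sigma^{k+1}_\lambda\|\le L\|\sigma^{k+1}_y\|+Ck^{-1-\kappa}.$$
In rescaled variables, the multiplier update reads

$$\beta u(\zeta^{k+1})=-\sigma^{k+1}_\lambda-\tau_k\zeta^k_\lambda.\tag{19}$$

Subtracting two consecutive instances of (19) gives
$$\beta(A\sigma^{k+1}_x-\sigma^{k+1}_y)=-\sigma^{k+1}_\lambda+(1-\tau_{k-1})\sigma^k_\lambda+O(k^{-2}\|\zeta^k\|).$$
Since $G+A^\top A\succ0$, we conclude that

$$\|\sigma^{k+1}\|\le C\big(|\sigma^{k+1}|_*+|\sigma^k|_*+k^{-1-\kappa}\big).\tag{20}$$

By (18),
$$B_{k+1}\ge\frac{k-1}4\big(|\sigma^{k+1}|_*^2+|\sigma^k|_*^2\big)+\nu(k+1)^{-1-\nu}-Ck^{1-\kappa}\|\sigma^{k+1}\|^2-Ck^{-1-\kappa/2}.$$
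By (20) and $\nu<\kappa/2$, the negative terms are absorbed for large $k$. Hence
$$B_k\ge c\big(k\|\sigma^k\|^2+k^{-1-\nu}\big).$$
Moreover, $k^{1-p}\Delta^k=k\tau_{k-1}\zeta^k+k(1-\tau_{k-1})\sigma^k$, so
$$\|v^k\|\le C\big(k\|\sigma^k\|+k^{-\kappa}\big).$$
These two estimates give the first part of (16). The second part follows from the identity $H_{k-1}-E_k=B_k+\frac k4|\sigma^k|_*^2+k^{-\nu}$. □

The next lemma starts from an approximate form of Euler's identity for homogeneous functions.

**Lemma 3.5** *For all large $k$,*

$$W_k=2pE_k-p\langle v^k,\zeta^k\rangle+O(P_k),\qquad W_k\le C(|E_k|+P_k).\tag{21}$$

*Moreover, the following statements hold.*

(i) *If $E_k\to-\infty$, then $|E_k|\le CP_k$ for large $k$.*

(ii) *If $E_k\to a\in\mathbb R$, there are $\theta\in[\frac12,1)$ and $\nu_0>0$ such that $|E_k-a|^{2\theta}\le C(P_k+k^{-\nu_0})$ for large $k$. If $a=0$, one can take $\theta=\frac12$.*

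*Proof* Fix a large $k$ and put $\gamma=v^k-pS\zeta^k\in\hat\partial\mathcal W_k(\zeta^k)$. For $|h|\le1$, Lemma 2.2 gives a point $(\tilde\zeta_h,\tilde W_h)\in X_{k+h}$ within distance $|h|k^{-1-\kappa}$ of $(\zeta^k,W_k)$. By the definition of $\mathcal W_t$,
$$\mathcal W_k\big((1+h/k)^p\tilde\zeta_h\big)=(1+h/k)^{2p-1}\tilde W_h.$$
Insert this point into the inequality defining $\hat\partial\mathcal W_k(\zeta^k)$. As $h\to0$, we get
$$\frac hk\big[(2p-1)W_k-p\langle\gamma,\zeta^k\rangle\big]\ge-|h|k^{-1-\kappa}(1+\|\gamma\|)+o(|h|).$$
Both signs of $h$ are allowed. So the bracket has absolute value at most $k^{-\kappa}(1+\|\gamma\|)$, which is $O(P_k)$ by (15). The bracket equals $2pE_k-W_k-p\langle v^k,\zeta^k\rangle$. This proves the first part of (21).

If $p=0$, then $E_k=W_k=O(P_k)$, and the second part of (21) is trivial. If $p\ne0$, then
$$q(\zeta^k)=\frac2p(E_k-W_k)=\frac{2(1-2p)}pE_k+2\langle v^k,\zeta^k\rangle+O(P_k).$$
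By (9), (15) and Young's inequality, $\|\zeta^k\|^2\le C(|E_k|+P_k)$. The second part of (21) follows.

In either case there is $b>0$ such that every large $k$ satisfies
$$|E_k|\le CP_k\qquad\text{or}\qquad\|\zeta^k\|\le b\sqrt{|E_k|}.$$
For indices of the first kind, (i) and (ii) are immediate. When $a\ne0$, we use here that $|E_k-a|^{2\theta}\le|E_k|$ for large $k$.

For indices of the second kind, apply Lemma 2.3 to the family $\{\mathcal E_t\}$ at $t=k$.

- If $E_k\to-\infty$, then (15) and Lemma 2.3(iii) give $\|v^k\|^2\ge c|E_k|$.
- If $E_k\to0$, then Lemma 2.3(iii) gives the same bound unless $|E_k|<k^{-\nu_0}$.
- If $E_k\to a\ne0$, then Lemma 2.3(ii) with $R=b\sqrt{2|a|}$ gives $\|v^k\|\ge|E_k-a|^\theta$ unless $|E_k-a|<k^{-\nu_0}$.

Since $2\theta\ge1$, this proves (i) and (ii). □

We can now prove the main result.

**Theorem 3.1** (Exact asymptotics) *Under Assumption 3.1, exactly one of the following statements holds.*

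(i) *$\{z^k\}$ converges to a critical point of $\mathcal L$, and $\sum_{j\ge k}\|z^{j+1}-z^j\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.*

(ii) *$\{z^k\}$ converges with finite length to a critical point $z^*$ of $\mathcal L$, and*
$$z^k=z^*+k^p(\xi+o(1))\quad\text{with }p<0,\ \xi\ne0.$$

(iii) *$\|z^k\|\to\infty$, and*
$$z^k=k^p(\xi+o(1))\quad\text{with }0<p<\tfrac12,\ \xi\ne0.$$

*In cases* (ii) *and* (iii)*, the rescaled sequence $k^{-p}(z^k-z^*)$, respectively $k^{-p}z^k$, has finite length. Moreover, $\xi_x\ne0$, $A\xi_x=\xi_y$, and*

$$F(x^k)-\mathcal L_\infty\sim\frac{p^2}{1-2p}\Big(\|\xi_x\|_G^2+\beta\|\xi_y\|^2-\frac1\beta\|\xi_\lambda\|^2\Big)k^{2p-1},\tag{22}$$

*where the expression in parentheses is positive.*

*Proof* The three statements exclude one another. Let $p$ be given by (12). If $p=-\infty$, then (i) holds by Lemmas 3.2 and 3.3. So let $p$ be finite. By Lemma 3.4, $H_k$ is eventually strictly decreasing. Denote its limit by $a\in[-\infty,\infty)$.

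*Step 1: $a$ is finite.* Suppose that $a=-\infty$. Since $E_k\le H_k$, we have $E_k\to-\infty$. Lemma 3.5(i) and (16) give, for large $k$,
$$|H_{k-1}|\le|H_k|\le|E_k|\le CkB_k=Ck\big(|H_k|-|H_{k-1}|\big).$$
Thus $|H_k|\ge(1+c/k)|H_{k-1}|$. It follows that $|E_k|$ grows at least like a positive power of $k$, which contradicts (15).

Consequently $\sum B_k<\infty$. By (16), $E_k\to a$ and $\sum P_k/k<\infty$. In particular,

$$\liminf_{k\to\infty}P_k=0.\tag{23}$$

Let $\theta$ and $\nu_0$ be as in Lemma 3.5(ii). Decrease $\nu$, if necessary, so that $\nu\le\nu_0$. This does not change $a$. Since $2\theta\ge1$ and $B_k\to0$, Lemma 3.5(ii) and (16) give, for large $k$,

$$(H_{k-1}-a)^{2\theta}\le C\big(|E_k-a|^{2\theta}+B_k+k^{-\nu}\big)\le CkB_k.\tag{24}$$

*Step 2: $a\ne0$.* Suppose that $a=0$, so that $\theta=\frac12$. Then (24) gives $H_k\le(1-c/k)H_{k-1}$, and hence $H_k=O(k^{-c})$. By (21), Lemma 3.5(ii) and (16), we also have $W_k\le CkB_k$. Since $e_k$ is nonincreasing,
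$$k^{1-2p}e_{2k}\le C\sum_{k<j\le2k}\frac{W_j}j\le C\sum_{k<j\le2k}B_j\le CH_k=O(k^{-c}).$$
Thus $e_k=O(k^{2p-1-c})$, which contradicts (12).

*Step 3: the rescaled sequence converges.* By (16), (24) and concavity,
$$\|\sigma^k\|\le C\frac{B_k}{\sqrt{kB_k}}\le C\frac{B_k}{(H_{k-1}-a)^\theta}\le C\big[(H_{k-1}-a)^{1-\theta}-(H_k-a)^{1-\theta}\big].$$
Hence $\{\zeta^k\}$ has finite length and converges to some $\xi$. It follows that
$$W_k\to W_\infty:=a-\frac p2q(\xi).$$

*Step 4: identification of the limit.* Pass to the limit in the first part of (21) along a subsequence given by (23). This yields $W_\infty=2pa$. If $p=0$, then $a=W_\infty=0$, contrary to Step 2. So $p\ne0$. Then $W_\infty\neq0$, and $W_\infty>0$ because $W_k\ge0$. Since $e_k\sim W_\infty k^{2p-1}$ tends to zero, we have $p<\frac12$. Eliminating $a$ from the two formulas for $W_\infty$ gives
$$W_\infty=\frac{p^2}{1-2p}\,q(\xi).$$
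Thus $q(\xi)>0$ and $\xi\ne0$.

By (15), $A\xi_x=\xi_y$ and $\|\xi_\lambda\|\le L\|\xi_y\|$. Hence $\xi_x\ne0$, and by (7), $q(\xi)$ is the expression in parentheses in (22).

If $p<0$, statement (ii) now follows from Lemma 3.2. If $p>0$, then $k^{-p}z^k=\zeta^k+k^{-p}\bar z$ has finite length and tends to $\xi$, which gives (iii).

It remains to replace $\mathcal L(z^k)$ by $F(x^k)$. Since $\lambda^k=-\nabla g(y^k)$ and $\nabla g$ is Lipschitz, we have $|\mathcal L(z^k)-F(x^k)|\le C\|u(z^k)\|^2$. By (16) and (19),
$$k^{1-2p}\|u(z^k)\|^2=k\|u(\zeta^k)\|^2\le C(B_k+k^{-1})\to0.$$
This proves (22). □

In particular, the secants $(z^k-z^*)/\|z^k-z^*\|$ in case (ii), and the directions $z^k/\|z^k\|$ in case (iii), converge with finite length. We next restrict the possible exponents, adapting the idea of characteristic exponents from [9].

**Theorem 3.2** (Finitely many exponents) *Fix $f,g,A,\beta,G$. Over all sequences generated by* (4) *for which Assumption 3.1 holds, only finitely many values of $p$ occur in Theorem 3.1*(ii) *and* (iii)*. If $f$ and $g$ are semialgebraic, these values are rational.*

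*Proof* Let $c_0=c_1/(2\|S\|)$, with $c_1$ from (9). Let $Y$ be the set of all $(z',l,r,s)$ with $r>0$ for which there exist $z$ and a nonzero $v\in\hat\partial\mathcal L(z)$ such that

$$\|z-z'\|=r,\qquad\mathcal L(z)=l+s,\qquad|\langle v,z-z'\rangle|\ge c_0r\|v\|.\tag{25}$$

This set is definable and does not depend on the sequence. Take a cell decomposition adapted to $Y$. Extend by zero the finitely many functions of $(z',l,r)$ that describe its cells in the coordinate $s$. Let $\Lambda$ be the finite set of their exponents as $r\downarrow0$ and as $r\to\infty$, given by Proposition 2.1(iv). For semialgebraic data we can take $\Lambda\subset\mathbb Q$.

Consider a sequence of type (ii) or (iii), and put $\alpha=2-1/p$. It suffices to show that $\alpha\in\Lambda$. Below, limits in $r$ and the word "eventually" refer to $r\downarrow0$ if $p<0$ and to $r\to\infty$ if $p>0$.

By (23), along a subsequence we have $k^{1-p}K\Delta^k\to pS\xi$. By (9), $\langle S\xi,\xi\rangle\ge c_1\|\xi\|^2$. Hence infinitely many of the points $(\bar z,\mathcal L_\infty,\|z^k-\bar z\|,e_k)$ lie in $Y$. Also, $e_k/\|z^k-\bar z\|^\alpha$ has a finite positive limit.

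Suppose that $\alpha\notin\Lambda$. Choose $0<\varepsilon<\operatorname{dist}(\alpha,\Lambda)$, and let $I_r$ be the interval with endpoints $r^{\alpha\pm\varepsilon}$. Eventually, $(\bar z,\mathcal L_\infty,r)$ stays in one base cell, and none of the functions above takes a value in $I_r$ there. So the points $(\bar z,\mathcal L_\infty,r,s)$ with $s\in I_r$ eventually lie in a single cell. This cell meets $Y$, and is therefore contained in $Y$.

Let $\mu$ be defined as in Lemma 2.3 for the single function $\mathcal L(\bar z+\cdot)-\mathcal L_\infty$, and put $M(r)=\sup_{s\in I_r}r\mu(r,s)/s$. By Lemma 2.3(i),
$$Cr\ge\int_{I_r}\frac{ds}{\mu(r,s)}\ge\frac{2\varepsilon r|\log r|}{M(r)}.$$
Thus $M(r)\to\infty$. We can therefore select $s(r)\in I_r$ definably so that $r\mu(r,s(r))/s(r)\to\infty$. Select also definable witnesses $z(r)$ and $v(r)$ of (25). Then $r\|v(r)\|/s(r)\to\infty$.

Write $z(r)=\bar z+r\omega(r)$ with $\|\omega(r)\|=1$. By (6), $dz/dr=\omega(r)+o(1)$. By (5) and (25),
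$$|s'(r)|\ge(c_0-o(1))\|v(r)\|.$$
Hence $r|s'(r)|/s(r)\to\infty$. Since $s$ is eventually monotone, integration gives $|\log s(r)|/|\log r|\to\infty$. This contradicts $s(r)\in I_r$. □

We close this section with sufficient conditions for Assumption 3.1(v).

**Lemma 3.6** *Suppose only that Assumption 3.1*(i)–(iv) *holds. If $F$ is bounded below, then the subproblems in* (4) *are always solvable and Assumption 3.1*(v) *holds. Assumption 3.1*(v) *also holds for every sequence generated by* (4) *for which $\{x^k\}$ has a bounded subsequence.*

*Proof* If $F$ is bounded below, then $f(x)\ge-\frac L2\|Ax\|^2-C(1+\|x\|)$. Since $G+(\beta-L)A^\top A\succ0$, the objective of the $x$-subproblem is coercive, and it is proper and lower semicontinuous. The $y$-subproblem is strongly convex. So both are solvable.

For $z=(x,y,\lambda)\in\mathcal N$, the Lipschitz continuity of $\nabla g$ gives
$$\mathcal L(z)\ge F(x)+\frac{\beta-L}2\|u(z)\|^2.$$
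This proves (v) when $F$ is bounded below. For the last assertion, note that $F$ is bounded below on bounded sets, and that $\mathcal L(z^k)$ is nonincreasing for $k\ge1$ by Lemma 3.1, whose proof uses only (i)–(iv). □

**Remark 3.1** Without Assumption 3.1(vi), the standard KL argument of [7] recovers [2, Theorem 3.2] from Lemma 3.2, with no need for $A^\top A\succ0$. Suppose that $\mathcal L$ has the KL property at one cluster point $z^*$. This means that
$$\varphi'(\mathcal L(z)-\mathcal L_\infty)\operatorname{dist}(0,\partial\mathcal L(z))\ge1$$
whenever $\|z-z^*\|<3\varepsilon$ and $0<\mathcal L(z)-\mathcal L_\infty<\eta$. Here $\varepsilon,\eta>0$, and $\varphi$ is continuous, concave and increasing on $[0,\eta)$ and $C^1$ on $(0,\eta)$, with $\varphi(0)=0$.

We may assume that $0<V_k<\eta$ for all large $k$. Let $\|z^{k+1}-z^*\|<3\varepsilon$. By (8) and (13), either $D_{k+1}\ge V_k/4$, or $e_{k+1}\ge V_k/2$ and $\varphi'(V_k/2)\sqrt{D_{k+1}}\ge c$. In both cases,
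$$\|\Delta^{k+1}\|\le C\big(\psi(V_k)-\psi(V_{k+1})\big),\qquad\psi(s)=\varphi(s/2)+\sqrt s.$$
Start from a large index with $\|z^k-z^*\|<\varepsilon$ and $C\psi(V_k)<\varepsilon$, beyond which all steps are shorter than $\varepsilon$. By induction, the iterates stay in the ball, and the sequence has finite length.

## 4 Examples

The first example shows that the range of exponents for semialgebraic data cannot be reduced.

**Example 4.1** Let $n=m=1$, $A=1$, $g=0$, $G=0$ and $z^0=(1,1,0)$. Given a rational $p<\frac12$ with $p\ne0$, put $\alpha=2-1/p$. If $p<0$, let $f(x)=|x|^\alpha$. If $p>0$, let $f(x)=x^\alpha$ for $x>0$ and $f(x)=+\infty$ otherwise. Then $y^k=x^k>0$, $\lambda^k=0$, and
$$x^k=x^{k+1}\Big(1+\frac\alpha\beta(x^{k+1})^{\alpha-2}\Big).$$
The sequence $\{x^k\}$ is monotone, and $(x^k)^{\alpha-2}\to0$. Hence $(x^{k+1})^{2-\alpha}-(x^k)^{2-\alpha}\to\alpha(\alpha-2)/\beta$, and
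$$x^k\sim\big(\alpha(\alpha-2)k/\beta\big)^p.$$

The second example has a discontinuous $f$, a singular $A^\top A$, and unbounded iterates.

**Example 4.2** (Matrix completion) Let $f$ be the indicator function of the $2\times2$ matrices of rank at most one. Let $AX=(X_{11},X_{12},X_{21})$ and $g(y)=\frac12\|y-(0,1,1)\|^2$. Take $\gamma\ge\beta>1$ and $G=\gamma I-\beta A^\top A$. Start from any $X^0$ with $F(X^0)<\frac12$, and set $y^0=AX^0$ and $\lambda^0=-\nabla g(y^0)$. We claim that

$$|X^k_{22}|\sim(4k/\gamma)^{1/4},\qquad F(X^k)\sim\tfrac14\sqrt{\gamma/k}.\tag{26}$$

If $F(X)<\frac12$, then $X_{11}X_{22}=X_{12}X_{21}\ne0$, and the constraint set is a smooth manifold near $X$. Replacing $(X_{11},X_{22})$ by $(X_{11}/s,\,sX_{22})$ changes $F$ at a nonzero rate at $s=1$. So no such $X$ is critical. Since $F(X^k)\le\mathcal L(z^k)\le F(X^0)$, case (iii) of Theorem 3.1 must hold. The observed entries and the multipliers stay bounded. Hence $\xi$ has a single nonzero entry $\xi_{22}$, and $X^k_{22}\sim\xi_{22}k^p$.

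By (13) and $e_k=O(k^{2p-1})$, we have $\|\Delta^k\|=O(k^{p-1})$ along a subsequence. By (8), at these iterates $F$ has Fréchet subgradients of norm $O(k^{p-1})$. Apply (5) to the curves on which $X_{12}$, or $X_{21}$, varies and $X_{11}=X_{12}X_{21}/X_{22}$. This gives
$$|X^k_{12}-1|+|X^k_{21}-1|=O(k^{p-1}+k^{-2p}).$$
So, along the subsequence,
$$2F(X^k)=(1+o(1))\,\xi_{22}^{-2}k^{-2p}+O(k^{2p-2}).$$
Thus $\mathcal L_\infty=0$. Comparison with (22) gives $p=\frac14$ and $\gamma\xi_{22}^2/8=1/(2\xi_{22}^2)$, which proves (26).

The last example marks two limits of Theorem 3.1.

**Example 4.3** Let $n=m=1$, $A=1$ and $G=0$.

(a) Let $f$ be the indicator function of $\{0\}$, $g(y)=-y^2/2$, $\beta=3$ and $z^0=(0,1,1)$. Then $z^k=(-\frac12)^kz^0$. So a limiting direction need not exist in case (i).

(b) Let $f(x)=e^{-x}$ and $g=0$. Then $\mathcal L$ is analytic, so it has the KL property everywhere. For $k\ge1$ the iteration reads $x^{k+1}-x^k=e^{-x^{k+1}}/\beta$. Hence $e^{x^k}\sim k/\beta$ and $x^k\sim\log k$. So Assumption 3.1(vi) cannot be replaced by the KL property.

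## 5 Conclusion and outlook

For semialgebraic problems with an objective bounded below, and for parameters satisfying Assumption 3.1(iii) and (iv), every RADMM sequence either converges linearly or follows an exact power law in a fixed direction. In the latter case it tends to a critical point or to infinity, and its exponent belongs to a finite set of rational numbers. Bounded iterates and full column rank of $A$ are not required.

Two questions remain. The first is whether unbounded RADMM sequences still have a limiting direction for objectives involving the exponential function, such as logistic losses, where power laws can fail. The second is how to compute the finite set of exponents efficiently from the problem data.
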